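# Near-Optimal Communication for Distributed Proper Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Kane, Livni, Moran and Yehudayoff, two players hold labelled examples and pay one unit for each example or bit they send. For a class of VC dimension $d$ and coVC dimension $k$, those authors decide realizability of $n$ examples at cost $O(dk^2\log k\log n)$. We show that the worst-case cost is $dk\log(n/dk)$, up to a factor $O(\log^3k)$, and we prove corresponding bounds for proper learning. We also remove the closedness assumption from their characterization of properly learnable classes. Finally, we show that improperly learning half-spaces in $\mathbb R^d$ takes $\Theta(d\log(1/\epsilon))$ examples.

## 1 Introduction

Communication complexity gives a way to measure the cost of learning from data held in two places. When the data are points of an infinite domain, it is natural to charge for whole examples. Kane, Livni, Moran and Yehudayoff [KLMY19] studied this model. They proved that two players can efficiently decide whether their joint sample is consistent with a class exactly when its VC dimension $d$ and its coVC dimension $k$ are finite. For closed classes, the same condition characterizes efficient proper learning. They asked for tight bounds, and whether closedness is needed.

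We answer the first question up to logarithmic factors in $k$, and the second in full.

- **Realizability:** Theorem 4 lowers the cost from $O(dk^2\log k\log n)$ to $O(dk\log^3k\log(n/dk))$. Theorem 5 gives a lower bound of $\Omega(dk\log(n/dk))$. The earlier lower bounds treated $d$, $k$ and $\log n$ separately.
- **Proper learning:** Theorems 1 and 2 give the corresponding bounds for learning. Corollary 1 extends the characterization to all classes.
- **Improper learning:** Theorem 3 raises the lower bound for half-spaces from $\tilde\Omega(d+\log(1/\epsilon))$ to the optimal $\Omega(d\log(1/\epsilon))$.

**Related work.** Distributed boosting learns improperly at cost $O(d\log(1/\epsilon))$ [BBFM12, DPSV12]. For general classes, the proper learning and realizability bounds of [KLMY19] are the best we know of. Their protocol and ours use the reweighting rule of Clarkson [Cla95], whose distributed versions are studied in [AKZ19, VWW20].

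Braverman, Kol, Moran and Saxena [BKMS21] treat half-spaces over a finite domain $U\subset\mathbb R^d$ known to both players. They decide realizability with $O(d^2\log d\log|U|)$ bits, and prove a lower bound of $\Omega(d\log(|U|/d))$ bits. Their protocol needs the finite domain. Since an example is worth $\log|U|$ bits, their lower bound yields only $\Omega(d)$ examples.

Hanneke, Livni and Moran [HLM21] learn properly from $O(\mathrm{Ldim}\cdot k\log k)$ counterexamples. This is nearly linear in $k$, but the Littlestone dimension $\mathrm{Ldim}$ is infinite even for thresholds.

Chernikov [Che26] recently constructed proper sample compression schemes of size $2^{O(d)}$, which settles the case where one player holds all the data. Our treatment of non-closed classes adapts his dimension descent.

## 2 Model and Main Results

### 2.1 Communication Model

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be nonempty, and let $\mathcal Z=\mathcal X\times\{\pm1\}$. Alice and Bob hold finite lists $S_a,S_b$ of examples, with concatenation $S$. A sample is *realizable* if some $h\in\mathcal H$ is consistent with it. The *coVC dimension* is the least $k$ for which a finite sample is realizable whenever all its subsamples of size at most $k$ are. The class is *closed* if it is closed in the product topology.

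Protocols are deterministic. The transcript so far determines who speaks, and the speaker sends a bit or an example from their own input. The final transcript determines the output. The *sample complexity*, or cost, is the largest number of messages on admissible inputs of size at most $n$. We assume it is finite for each $n$.

Our upper bounds count both bits and examples. **Our lower bounds count examples only.** Logarithms are base 2, and tildes hide logarithmic factors.

### 2.2 Search/learning Problems

Here $S$ is promised to be realizable, and the output must err on at most an $\epsilon$ fraction of $S$. A protocol is *proper* if its output always lies in $\mathcal H$.

**Theorem 1 (Proper learning – upper bound).** *Let $\mathcal H$ have VC dimension at most $d$ and coVC dimension at most $k$, where $d\ge1$ and $k\ge2$. For $\epsilon\le1/2$, it is properly learnable with sample complexity*
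$$O\big(dk\log^3k\,\log(1/\epsilon)\big)+2^{O(d)}.$$
*The term $2^{O(d)}$ can be dropped if $\mathcal H$ is closed or $\mathcal X$ is countable.*

Theorem 10 of [KLMY19] gives $\tilde O(dk^2\log(1/\epsilon))$ for closed classes, and is extended there to domains of cardinality below $\aleph_\omega$. It also shows that if either dimension is infinite, then proper learning costs $\tilde\Omega(1/\epsilon)$ for arbitrarily small $\epsilon$. That part of the proof does not use closedness, so we obtain the following.

**Corollary 1 (Proper learning – characterization).** *An arbitrary class is properly learnable with sample complexity $\mathrm{polylog}(1/\epsilon)$ if and only if its VC and coVC dimensions are finite.*

**Theorem 2 (Proper learning – lower bound).** *For all $d\ge2$ and $k\ge3$ there is a class over a countable domain, with VC dimension at most $d$ and coVC dimension at most $k$, for which proper learning with error $\epsilon\le1/(2k)$ requires $\Omega(dk\log\frac1{k\epsilon})$ examples.*

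For $\epsilon\le1/k^2$, this matches Theorem 1 up to $O(\log^3k)$. For improper learning no gap remains.

**Theorem 3 (Half-spaces – lower bound).** *For $d\ge2$ and $\epsilon\le1/4$, learning half-spaces in $\mathbb R^d$ requires $\Omega(d\log(1/\epsilon))$ examples, even for improper protocols.*

### 2.3 Decision Problems

In the *realizability problem*, $S$ is arbitrary and the players must decide whether it is realizable.

**Theorem 4 (Realizability – upper bound).** *Let $\mathcal H,d,k$ be as in Theorem 1. For $n\ge2dk$, the realizability problem has sample complexity $O\big(dk\log^3k\,\log\frac n{dk}\big)$.*

**Theorem 5 (Realizability – lower bound).** *For the class of Theorem 2 and every $n\ge2dk$, the realizability problem requires $\Omega\big(dk\log\frac n{dk}\big)$ examples.*

In *convex set disjointness*, the players hold points in $\mathbb R^d$ and decide whether their convex hulls meet. The bounds in [KLMY19] are $\tilde\Omega(d+\log n)$ and $\tilde O(d^3\log n)$.

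**Theorem 6 (Convex set disjointness).** *For $d\ge2$ and $n\ge2d$, the sample complexity of convex set disjointness is $\Omega(d\log(n/d))$ and $O(d^2\log^3d\,\log n)$. In the plane it is $\Theta(\log n)$.*

## 3 Proof Techniques Overview

### 3.1 Sharing Nets Between Steps

The protocol of [KLMY19] runs about $k\log n$ boosting steps. Each step publishes a fresh net of about $dk$ examples. However, one step changes only a $1/k$ fraction of the total weight. We publish nets for the *changes*, at a cost of about $d$ examples per step.

The errors of these small nets would accumulate. We therefore group the changes into dyadic time intervals, as in the logarithmic method of Bentley and Saxe [BS80]. For example, the weights after six steps are
$$w_6=w_0+(w_4-w_0)+(w_6-w_4).$$
At every time, $O(\log k)$ published nets together control the current weights. Each net is chosen after its interval ends, so the adaptive choice of hypotheses causes no difficulty.

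### 3.2 Classes That Are Not Closed

Boosting ends with a commonly known set of examples whose finite subsets are all realizable. In a non-closed class, no hypothesis need fit the whole set. We pass to a compact space of limits of examples, and each player describes a *closed* set containing most of their data. The union of the two sets is again closed. Compactness then gives a list of hypotheses, most of which suit both players.

### 3.3 Hidden Names

A player can encode about $\log n$ bits in the choice of an example, and reductions from bit complexity lose this factor. We instead build examples from integer names in a huge range. By Ramsey's theorem, we may assume that the protocol only compares names. This use of Ramsey's theorem goes back to Yao [Yao81]; see [ALMM19] for a use in learning theory.

On a variant of the pointer-chasing instances of [KLMY19], bits then reveal nothing, and each example advances the players by only two levels. We arrange $\Theta(dk)$ such instances in an AND of ORs, and an adversary forces the players to finish them all.

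## 4 Discussion and Future Research

### 4.1 Symmetry of the Two Dimensions

In Yao's model, deterministic complexity is at most of the order of the product of the two nondeterministic complexities [AUY83]. The bound of [KLMY19] is asymmetric in the corresponding parameters $d$ and $k$, as its authors point out. Theorems 4 and 5 show that the product is the right dependence here too, and that it must be multiplied by a logarithm of the input size.

### 4.2 Open Questions

**The remaining factors.** We do not know whether the factor $\log^3k$, or the term $2^{O(d)}$ for non-closed classes, can be removed.

**Convex set disjointness.** The class in Theorem 5 is not the class of half-spaces. Theorem 6 leaves a gap of roughly $d$.

**Randomization.** Our lower bounds are for deterministic protocols. Do they hold for randomized ones?

## A Technical Background

Let $\mathcal E$ be a family of subsets of a finite set, with VC dimension at most $V$, where $V\ge1$.

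**Fact 1 (Nets [HW87, BEHW89]).** Given nonnegative weights of total at most $W$, and $0<\theta\le W/2$, some set of $O(V\frac W\theta\log\frac W\theta)$ elements meets every member of $\mathcal E$ of weight more than $\theta$.

**Fact 2 (Approximations [Tal94]).** For every distribution and every $N\ge1$, there is a list of $N$ elements in which the frequency of each member of $\mathcal E$ is within $O(\sqrt{V/N})$ of its probability.

**Fact 3 (Sauer–Shelah; [Ass83]).** The family $\mathcal E$ has at most $(t+1)^V$ traces on any $t$ elements. Its dual family has VC dimension less than $2^{V+1}$.

We also use the finite minimax theorem, the finite Ramsey theorem and Tychonoff's theorem. Whenever the players choose an object from common information, they use a rule fixed in advance.

## B Search Problems: Proofs

### B.1 The Boosting Protocol

Let $K=2^L$ be the least power of two with $K\ge2k$, and put $\theta=1/(L+1)$. We describe Alice's part. Bob does the same with his sample, and a player with an empty sample publishes nothing.

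Repeated entries of $S_a$ are treated as distinct. Let $E_h$ be the set of entries on which $h$ errs. The family $\{E_h:h\in\mathcal H\}$ has VC dimension at most $d$. A *net* for a weight function $w$ is a set of entries that meets every $E_h$ with $w(E_h)>\theta$. So $w(E_h)\le\theta$ for every $h\in\mathcal H$ consistent with the net.

> **Protocol with $R$ epochs.** Give each entry weight $K/|S_a|$. Repeat the following $R$ times.
>
> - Let $w_0$ be the current weights. Publish a smallest net for $w_0$.
> - For $t=1,\dots,K$:
>   1. Publish each unpublished entry $z$ with $w_{t-1}(z)\ge1/d$.
>   2. If the examples published so far by both players are not realizable, abort. Otherwise both players choose the same $h\in\mathcal H$ consistent with them.
>   3. Obtain $w_t$ from $w_{t-1}$ by doubling the weights on $E_h$.
>   4. If $t<K$, publish a smallest net for $w_t-w_{t-2^j}$, where $2^j$ is the largest power of two dividing $t$.
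> - Halve all weights.

**Lemma 1.** *The total weight is at most $K$ at the start and end of each epoch. Each epoch costs $O(dk\log^3k)$.*

*Proof.* Suppose that $w_0(S_a)\le K$, as holds initially. Fix $0\le t<K$. Repeatedly deleting the lowest nonzero binary digit gives $t=t_0>t_1>\dots>t_m=0$ with $m\le L$, and
$$w_t=w_0+\sum_{i<m}(w_{t_i}-w_{t_{i+1}}).$$
Each of these $m+1$ terms is nonnegative, and a net for it is published before step $t+1$. The hypothesis $h$ of that step therefore satisfies
$$w_t(E_h)\le(L+1)\theta=1.$$
So each step adds at most 1 to the total weight. The total stays at most $2K$, and is at most $K$ after halving.

It also follows that $w_t-w_{t-2^j}$ has total weight at most $2^j$. By Fact 1, its net has size $O(d2^jL^2)$. For each $j<L$ there are $K/2^{j+1}$ such nets, for a total of $O(dKL^3)$ examples. The net for $w_0$ has size $O(dKL^2)$. Rule 1 publishes at most $2Kd$ entries in the epoch, because weights do not decrease before the halving. Marking where each batch ends takes $O(1)$ bits per example and per step. ∎

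Suppose that the protocol does not abort. For $z\in\mathcal Z$, let $c(z)$ be the number of the $RK$ steps whose hypothesis errs on $z$. Both players know the set
$$G=\{z\in\mathcal Z:c(z)<2R\}.$$

**Lemma 2.**
1. *Every finite subset of $G$ is realizable.*
2. *At most a $2^{-R}$ fraction of each player's sample lies outside $G$.*
3. *If $|S|\le dk2^R$, then all of $S$ lies in $G$.*

*Proof.* (1) Any $k$ examples of $G$ account for fewer than $2Rk\le RK$ mistakes. So one of the chosen hypotheses is consistent with all of them. Now apply the definition of the coVC dimension.

(2) An entry $z$ of $S_a$ has final weight $(K/|S_a|)2^{c(z)-R}$. This is at least $K2^R/|S_a|$ if $z\notin G$, and the total weight is at most $K$.

(3) By rules 1 and 2, only weights below $1/d$ are doubled. So an entry with $c(z)\ge1$ has final weight below $2/d$. Hence
$$2^{c(z)-R}<\frac{2|S_a|}{dK}\le\frac{|S|}{dk}\le2^R.$$
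The same arguments apply to Bob. ∎

### B.2 Classes That Are Not Closed

Identify each example with the set of hypotheses that err on it, a point of $\{0,1\}^{\mathcal H}$. Let $\overline{\mathcal Z}$ be the closure of $\mathcal Z$ in this compact space. For $z\in\overline{\mathcal Z}$, we say that $h$ *errs* on $z$ if $h\in z$. Complementation $z\mapsto\neg z$ flips the label of an ordinary example, so it is a homeomorphism of $\overline{\mathcal Z}$.

For finite $F\subseteq\overline{\mathcal Z}$, let $\mathcal H_F$ be the set of hypotheses that err on no member of $F$. A class *shatters* $P\subseteq\overline{\mathcal Z}$ if it realizes every pattern of errors on $P$. In particular, it shatters the empty set exactly when it is nonempty. On any finite set of hypotheses, each member of $\overline{\mathcal Z}$ agrees with an ordinary example. Hence $\mathcal H$ shatters no $d+1$ members of $\overline{\mathcal Z}$.

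By Lemma 2(1), the sets $\neg z$, for $z\in G$, have the finite intersection property. The players choose an ultrafilter $\mathcal U$ on $\mathcal H$ that contains them, and put
$$\mathcal T=\{z\in\overline{\mathcal Z}:\neg z\in\mathcal U\}.$$
This set has three properties:

- it contains $G$;
- it contains exactly one of $z$ and $\neg z$, for each $z\in\overline{\mathcal Z}$;
- $\mathcal H_F\ne\emptyset$ for every finite $F\subseteq\mathcal T$.

The next proof adapts the descent in [Che26, Lemmas 3.3–3.8]. Here the descent outputs a closed set, which is what allows two players to combine their messages.

**Lemma 3.** *A player who holds a finite set $B\subseteq G$ of input examples can, at cost $2^{O(d)}$, describe a closed set $A$ with $B\subseteq A\subseteq\mathcal T$.*

*Proof.* The player maintains a commonly known finite $F\subseteq\mathcal T$ and an integer $r\ge0$, such that $\mathcal H_F$ shatters no $r+1$ members of $B$. Initially $F=\emptyset$ and $r=d$.

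Say that $z\in\overline{\mathcal Z}$ *kills* a set $P$ of size $r$ if $\mathcal H_{F\cup\{z\}}$ does not shatter $P$. Failure to kill $P$ is witnessed by finitely many hypotheses that are correct on $z$. So the set of $z$ that kill $P$ is closed.

Fix a sufficiently large odd $\ell=2^{O(d)}$. For a tuple $\mathbf P=(P_1,\dots,P_\ell)$ of $r$-subsets of $B$, let $D(\mathbf P)$ be the set of $z$ that kill $P_i$ for a majority of the indices $i$. This set is closed, and is determined by $F$ and $\mathbf P$.

*Case 1: some $\mathbf P$ has $D(\mathbf P)\cap\mathcal T=\emptyset$.* This case always applies when $r=0$. The player sends $\mathbf P$ and stops, with
$$A=\{z:\neg z\in D(\mathbf P)\}.$$
This set is closed and contained in $\mathcal T$. Let $z\in B$. Since $z\in\mathcal T$, it fails to kill $P_i$ for a majority of the $i$. For each such $i$ we have $z\notin P_i$. Also $\neg z$ kills $P_i$, since otherwise $\mathcal H_F$ would shatter $P_i\cup\{z\}$. Thus $z\in A$.

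*Case 2: every $D(\mathbf P)$ meets $\mathcal T$.* Choose $y(\mathbf P)\in D(\mathbf P)\cap\mathcal T$ by the fixed rule, and let $Y$ be the finite set of all these choices.

A *witness* is a set $W\subseteq\mathcal H_F$ of $2^r$ hypotheses that shatters some $r$-subset $P_W$ of $B$. If there is no witness, decrease $r$ and continue. Otherwise, let $E_W$ be the set of $y\in Y$ on which some member of $W$ errs. If $y\in Y\setminus E_W$, then $y$ does not kill $P_W$.

Each $E_W$ is a union of at most $2^d$ error sets. By Fact 3, the family $\{E_W\}$ has at most $(t+1)^{d2^d}$ traces on $t$ elements. Also, any $t$ of its members cut $Y$ into at most $(t2^d+1)^{2^{d+1}}$ parts. Its VC dimension and dual VC dimension are therefore $2^{O(d)}$, independently of $\ell$.

We claim that some distribution on $Y$ gives every $E_W$ probability more than $1/4$. If not, minimax gives a finitely supported distribution on witnesses under which each $y\in Y$ lies in $E_W$ with probability at most $1/4$. By Fact 2 and the choice of $\ell$, there are then $W_1,\dots,W_\ell$ such that each $y\in Y$ lies in fewer than half of the $E_{W_i}$. But then $y(P_{W_1},\dots,P_{W_\ell})$ kills fewer than half of the $P_{W_i}$, contrary to its definition.

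By Fact 1, some $Y'\subseteq Y$ of size $2^{O(d)}$ meets every $E_W$. The player describes each member of $Y'$ by sending its tuple $\mathbf P$. Now $\mathcal H_{F\cup Y'}$ contains no witness. Replace $F$ by $F\cup Y'$, and decrease $r$.

There are at most $d+1$ stages, each of cost $2^{O(d)}$. ∎

**Lemma 4.** *Let $A\subseteq\mathcal T$ be closed. For every $N$, there is a list of $N$ members of $\mathcal H$ such that, for each $z\in A$, at most an $O(\sqrt{2^d/N})$ fraction of them err on $z$.*

*Proof.* Put $\delta=1/(2N)$. We claim that some finitely supported distribution on $\mathcal H$ errs on each $z\in A$ with probability at most $\delta$. The lemma then follows from Fact 2 and the dual bound in Fact 3.

Suppose that the claim fails, and let $\mathcal H_0\subseteq\mathcal H$ be finite and nonempty. The members of $A$ have finitely many patterns on $\mathcal H_0$. By minimax, some finitely supported distribution on $A$ gives every $h\in\mathcal H_0$ error more than $\delta$. By Fact 1, there is a tuple in $A^m$ such that each $h\in\mathcal H_0$ errs on one of its entries, where $m$ depends only on $d$ and $\delta$.

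For a fixed $h$, the tuples with an entry on which $h$ errs form a closed subset of the compact space $A^m$. So a single tuple works for all of $\mathcal H$. Its entries form a finite $F\subseteq\mathcal T$ with $\mathcal H_F=\emptyset$, a contradiction. ∎

### B.3 Proof of Theorem 1

Run the protocol with $R=\lceil\log(2/\epsilon)\rceil$. It does not abort, since $S$ is realizable. By Lemma 2, at most an $\epsilon/2$ fraction of $S$ lies outside $G$.

The two special cases finish as in [KLMY19]. If $\mathcal H$ is closed, compactness gives $h\in\mathcal H$ consistent with all of $G$. If $\mathcal X\subseteq\mathbb N$, each player sends an example with their largest point. They then output $h\in\mathcal H$ consistent with the finite part of $G$ up to the larger of the two points.

In general, each player applies Lemma 3 to the part of their sample in $G$. They apply Lemma 4 to the union of the two closed sets, with $N=27^m$. Define a player's *loss* of $h$ as the fraction of their sample that lies in $G$ and is misclassified by $h$. For each player, the average loss over the list is $O(2^{d/2}27^{-m/2})$.

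Split the list into 27 equal parts. Each player uses 27 bits to reject the parts whose average loss exceeds three times the average over the current list. Each rejects fewer than nine parts, so some part is acceptable to both. Recurse on that part.

After $m$ rounds one hypothesis remains. Its loss for each player is
$$O(3^m\,2^{d/2}\,27^{-m/2})=O(2^{d/2}3^{-m/2}).$$
This is at most $\epsilon/2$ for some $m=O(d+\log(1/\epsilon))$, so the total error is at most $\epsilon$. Lemmas 1 and 3 give the stated cost. ∎

## C Decision Problems: Proofs

**Proof of Theorem 4.** The players exchange their sample sizes. This takes $O(\log n)=O(dk+\log(n/dk))$ bits. They run the protocol with the least $R\ge1$ for which $|S|\le dk2^R$.

If it aborts, then $S$ has a non-realizable subsample. Otherwise $S$ is realizable, by parts 1 and 3 of Lemma 2. Lemma 1 bounds the cost. ∎

**Upper bound in Theorem 6.** Label Alice's points $+1$ and Bob's points $-1$. The hulls are disjoint exactly when this sample is realizable by half-spaces. That class has VC dimension $d+1$ and coVC dimension at most $2d+2$ [KLMY19, Example 1]. Apply Theorem 4, or send all points if $n$ is below its threshold. ∎

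## D Lower Bounds

### D.1 The Hard Class

Let $\mathcal Q$ be the countable set of eventually zero sequences $x=(x_1,x_2,\dots)$ of nonnegative integers. Put $\lambda_t=+1$ for odd $t$, and $\lambda_t=-1$ for even $t$. For $\pi\in\mathcal Q$ and $\sigma\in\{\pm1\}$, define
$$g_{\pi,\sigma}(x)=\begin{cases}\lambda_t&\text{if $x$ and $\pi$ first differ at coordinate $t$,}\\ \sigma&\text{if }x=\pi.\end{cases}$$
Let $\mathcal G$ be the class of these functions.

**Lemma 5.** *The class $\mathcal G$ realizes at most six labellings of any three points, and has coVC dimension at most 3.*

*Proof.* Suppose that $x$ and $x'$ first differ at $t$. Then:

$(*)$ If $g_{\pi,\sigma}(x)=-\lambda_t$ and $g_{\pi,\sigma}(x')=\lambda_t$, then $\pi$ agrees with $x$ on the first $t$ coordinates.

Indeed, if $\pi$ first differed from $x$ before $t$, the two labels would be equal. If it first differed at $t$, then $x$ would have label $\lambda_t$.

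Given three distinct points, choose the pair $x,x'$ with the largest $t$. The third point differs from each of them within the first $t$ coordinates. By $(*)$, each of the two unequal labellings of $x,x'$ determines the third label. This leaves at most six labellings.

Now take a finite sample whose subsamples of size at most 3 are realizable. Call an integer *fresh* if it occurs in no point of the sample.

If all labels are $+1$, take $\pi$ with a fresh first coordinate. If all labels are $-1$, then all points have the same first coordinate, because $g_{\pi,\sigma}(x)=-1$ implies $x_1=\pi_1$. Take $\pi$ with that first coordinate and a fresh second one.

Otherwise, choose oppositely labelled points $x,x'$ whose first difference $t$ is as late as possible, named so that $x$ has label $-\lambda_t$. Let $\pi$ start with $x_1,\dots,x_t$, followed by a fresh integer. Consider a sample point $x''$.

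- If $x''$ agrees with $x$ on the first $t$ coordinates, then by maximality of $t$ its label is $-\lambda_t=\lambda_{t+1}=g_{\pi,+1}(x'')$.
- Otherwise, some $g_{\rho,\sigma}$ fits $x,x',x''$. By $(*)$, $\rho$ and $\pi$ agree on the first $t$ coordinates. So $g_{\pi,+1}(x'')=g_{\rho,\sigma}(x'')$, which is the label of $x''$. ∎

An *item* is a tuple $(i,j,x,y)\in[d']\times[k']\times\mathcal Q\times\{\pm1\}$. It lies in *row* $i$ and *cell* $(i,j)$. The class $\mathcal H_{d',k'}$ has the items as its domain. A hypothesis chooses $j_i\in[k']$ and $g_i\in\mathcal G$ for each row $i$, and sets
$$h(i,j,x,y)=+1\iff j=j_i\text{ and }g_i(x)\ne y.$$

**Lemma 6.** *The class $\mathcal H_{d',k'}$ has VC dimension at most $2d'$ and coVC dimension at most $3k'$.*

*Proof.* Three shattered items in one row can all be labelled $+1$, so they lie in one cell $(i,j)$. Hypotheses with $j_i=j$ give them at most six labellings, and the other hypotheses give one. So a shattered set has at most two items in each row.

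The rows are chosen independently, so a non-realizable sample has a non-realizable row $i$. For each $j$, at most three examples rule out the choice $j_i=j$. If row $i$ has a positive example outside cell $(i,j)$, that example suffices. Otherwise, the examples in cell $(i,j)$ prescribe values of $g_i$ that no member of $\mathcal G$ attains, and Lemma 5 applies. ∎

### D.2 The Hard Instances

Fix $s\ge0$. Let $\Sigma$ be the set of triples $(i,j,u)$, where $(i,j)$ is a cell and $u$ is a string over $\{-1,0,1\}$ of length between 1 and $2s+1$. Order $\Sigma$ by cell, then by length, then lexicographically.

Let $\nu:\Sigma\to[N]$ be strictly increasing. The members of $[N]$ are called *names*. An *address* $u\in\{-1,0,1\}^{2s+1}$ defines the point
$$x_{ij}(u)=\big(\nu(i,j,u_{\le1}),\dots,\nu(i,j,u_{\le2s+1}),0,0,\dots\big),$$
where $u_{\le t}$ is the prefix of length $t$. Two points of a cell first differ where their addresses first differ.

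A *secret* assigns to each cell two strings $p,q\in\{0,1\}^s$ and a bit $e$. For $\alpha,\beta\in\{0,1\}^s$, define the following addresses in that cell:
$$u_\alpha=(\alpha_1-p_1,\,0,\,\dots,\,\alpha_s-p_s,\,0,\,0),$$
$$v_\beta=(0,\,\beta_1-q_1,\,\dots,\,0,\,\beta_s-q_s,\,e).$$
In the resulting *instance*, Alice holds all items $(i,j,x_{ij}(u_\alpha),+1)$, listed in order of $(i,j,\alpha)$. Bob holds all items $(i,j,x_{ij}(v_\beta),-1)$, listed likewise. The instance has $d'k'2^{s+1}$ items, and each cell has the following properties.

- **(P0)** If $e=0$, then $u_p=v_q$. So the same point occurs with both signs.
- **(P1)** If $e=1$, put $\pi=x_{ij}(v_q)$. Then $g_{\pi,-1}$ is $+1$ on Alice's points and $-1$ on Bob's. Indeed, every $u_\alpha$ differs from $v_q=(0,\dots,0,1)$, and only in odd coordinates. Every $v_\beta$ agrees with $v_q$ in all odd coordinates.

A row is *dead* if all its cells have $e=0$. An instance is *good* if it has no dead row.

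### D.3 The Adversary

To treat learning and decision together, consider protocols that send bits and input items, and whose output *marks* a set of items.

**Lemma 7.** *For all $d',k',s,C$ there is $N$ with the following property. Suppose that a protocol halts within $C$ messages on every good instance with names in $[N]$. Then there are a good instance $I$ and an instance $I'$ such that:*

1. *the protocol sends the same number $m$ of items on both;*
2. *it marks the same number of input items in both;*
3. *$I'$ has at least $d'-\frac m{k'(s+1)}$ dead rows.*

*Proof.* **Reduction to comparisons.** Consider only items whose points consist of $2s+1$ names followed by zeros. A *view* consists of a player's identity, a list of $d'k'2^s$ items, and a transcript of at most $C$ messages. Two views are *similar* if an increasing bijection between their sets of names turns one into the other.

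The *move* at a view is one of the following: wait, send a specified bit, send the item at a specified position of the list, or halt with a specified number of one's own items marked. Impossible views get one extra move.

The number of moves, the number of similarity types, and the number of names in a view are bounded independently of $N$. A view is determined by its type and its set of names. So each type colours the subsets of $[N]$ of a fixed size by moves. Apply Ramsey's theorem once for each type. For large $N$, this gives a set of $|\Sigma|$ names on which similar views have equal moves. Let $\nu$ map onto this set.

**Fixing the secret.** The adversary fixes coordinates of the secret as the protocol runs. When the $t$-th item from a cell is sent, it acts in that cell as follows.

- If $t\le s$ and the item is Alice's, with index $\alpha$, it sets $p_t=1-\alpha_t$ and $q_t=0$.
- If $t\le s$ and the item is Bob's, with index $\beta$, it sets $q_t=1-\beta_t$ and $p_t=0$.
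- If $t=s+1$, it sets $e=1$ when this is the last cell of its row with $e$ unfixed. Otherwise it sets $e=0$.

Call a secret *live* if it extends the choices made so far. Setting every unfixed $e$ to 1 always gives a good instance.

We show by induction that the players make the same moves on all live secrets. Suppose that this holds so far. It suffices to show that each player's views under any two live secrets are similar.

Names from different cells, or from different coordinates, compare in a fixed way. For two items of one cell, all comparisons between their names are determined by the position and sign of the first nonzero entry, if any, of the difference of their addresses. If the items have the same owner, this difference does not depend on the secret.

If they have different owners, then one of them has been sent, since both appear in the view. If the cell's bit $e$ is fixed, then so is its whole secret, and there is nothing to check. Otherwise that item was the $t$-th one sent from the cell, for some $t\le s$. The first $2t$ entries of
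$$u_\alpha-v_\beta=(\alpha_1-p_1,\ q_1-\beta_1,\ \dots,\ \alpha_s-p_s,\ q_s-\beta_s,\ -e)$$
are then fixed, and the adversary has made one of them nonzero. This completes the induction.

Some live secret is always good, so the common run halts within $C$ messages. Let $m$ be the number of items sent. Complete the strings $p,q$ arbitrarily. Set all unfixed bits $e$ to 1 to obtain $I$, and to 0 to obtain $I'$. Parts 1 and 2 hold because the moves agree. Every row with an unfixed $e$ is dead in $I'$, and at least $k'(s+1)$ items were sent from every other row. This gives part 3. ∎

### D.4 Proofs of Theorems 2 and 5

Take $\mathcal H_{d',k'}$ with $d'=\lfloor d/2\rfloor$ and $k'=\lfloor k/3\rfloor$. Lemma 6 bounds its dimensions. Turn each item into an example by labelling it $-1$. By (P1), good instances are realizable. By (P0), every hypothesis in the class makes a mistake in every dead row.

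For Theorem 5, let $s$ be the largest integer with $d'k'2^{s+1}\le n$. Let the answer "realizable" mark nothing, and let the other answer mark everything. Apply Lemma 7, with $C$ equal to the protocol's cost. The protocol answers "realizable" on $I$, and hence on $I'$. So $I'$ has no dead row, and
$$m\ge d'k'(s+1)=\Omega\Big(dk\log\frac n{dk}\Big).$$

For Theorem 2, let $s$ be the largest integer with $\epsilon k'2^{s+1}\le1/2$. Since $\epsilon\le1/(2k)$, we have $s\ge0$. Mark the items on which the output errs. At most $\epsilon d'k'2^{s+1}\le d'/2$ input items are marked in $I$, and hence in $I'$. The output is proper, so $I'$ has at most $d'/2$ dead rows. On the realizable input $I$, the number of examples sent is therefore
$$m\ge\tfrac12d'k'(s+1)=\Omega\Big(dk\log\frac1{k\epsilon}\Big).\qquad∎$$

### D.5 Proofs of Theorem 3 and the Lower Bound in Theorem 6

The next lemma is the recursive planar construction of [KLMY19], carried out on a parabola.

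**Lemma 8.** *For all $N$ and $r$, there are points $\phi(x)\in\mathbb R^2$ and non-vertical lines $\ell_x\ni\phi(x)$, indexed by $x\in[N]^r$, with the following property. If $x$ and $\pi$ first differ at $t$, then $\phi(x)$ is strictly above $\ell_\pi$ for odd $t$, and strictly below it for even $t$.*

*Proof.* For $r=0$, take one point and a horizontal line through it. For the inductive step, let $\delta>0$. For $c\in[N]$, define the affine map
$$\tau_c(\xi,\eta)=(c+\delta\xi,\ c^2+2c\delta\xi-\delta^2\eta).$$
Put $\phi(c,x)=\tau_c(\phi(x))$ and $\ell_{(c,x)}=\tau_c(\ell_x)$.

The map $\tau_c$ sends non-vertical lines to non-vertical lines, and exchanges above with below. This handles pairs with the same first coordinate.

As $\delta\to0$, the points with first coordinate $c$ tend to $(c,c^2)$. Their lines tend to the tangent of the parabola at that point. For $c'\ne c$, the point $(c',c'^2)$ is strictly above this tangent. So a small enough $\delta$ handles the remaining pairs. ∎

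Take $k'=1$ and $d'=\max(1,\lfloor d/3\rfloor)$. Choose $s$ as in Section D.4; our assumptions on $\epsilon$ and $n$ give $s\ge0$. Let $C$ be the protocol's cost on inputs of size $d'2^{s+1}$. Take $N$ from Lemma 7, and then $\phi$ from Lemma 8 with $r=2s+1$, ignoring trailing zeros.

If $d=2$, turn the item $(1,1,x,y)$ into the example $(\phi(x),y)$. If $d\ge3$, turn $(i,1,x,y)$ into the vector with $(\phi(x),1)$ in its $i$-th block of three coordinates and zeros elsewhere, labelled $y$. This map is injective, so a protocol on examples gives a protocol on items.

Consider a row of a good instance. By (P1) and Lemma 8, raising $\ell_\pi$ slightly gives an affine function that is positive on Alice's points and negative on Bob's. Concatenating the coefficients of these functions gives a half-space that separates the two inputs. In a dead row, the players share a point with opposite labels. There the convex hulls meet, and *every* classifier makes a mistake.

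The two arguments of Section D.4 now apply, with no need for properness. They give $m\ge d'(s+1)=\Omega(d\log(n/d))$ for convex set disjointness, and $m\ge d'(s+1)/2=\Omega(d\log(1/\epsilon))$ for learning. ∎
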